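# Tight Query Bounds for Stationary Points of Hölder Smooth Finite Sums in One Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many component queries are needed to find an $\varepsilon$-stationary point of an average of $n$ univariate functions whose $p$-th derivatives are $\beta$-Hölder continuous. Let $\nu=p+\beta$, normalize the Hölder constant and the initial gap, and let $\varepsilon$ be below a constant. With derivative queries only, the complexity is $\Theta(n+n^{1-1/(2\nu)}/\varepsilon)$ for randomized algorithms and $\Theta(n\varepsilon^{-\nu/(\nu-1)})$ for deterministic ones. With function values, the two complexities are $\Theta(n+n\log_+(n^{-1/(2\nu)}/\varepsilon))$ and $\Theta(n\log(1/\varepsilon))$. These bounds hold for every $n$, whether smoothness is required of each component or only in mean square.

The two smoothness assumptions separate when the components are nonnegative and have initial average at most one. Suppose that $\nu\ge2$, that $\varepsilon\le c\,n^{4-8\nu}$, and that the Hölder condition holds in $q$-th mean, where $2\le q\le\infty$. Then the randomized derivative-only complexity is $\Theta(n^{1-(1-1/q)/\nu}/\varepsilon)$. For Lipschitz derivatives, this is $\Theta(n^{1/2}/\varepsilon)$ under individual smoothness and $\Theta(n^{3/4}/\varepsilon)$ under mean-squared smoothness.

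## 1 Introduction

Many non-convex objectives in learning and statistics are averages $F=\frac1n\sum_{i=1}^n f_i$, and the cost of an algorithm is the number of components it evaluates. We study the cost of finding a point with $|F'(x)|<\varepsilon$.

In high dimension this cost is known. For Lipschitz gradients, variance reduction uses $O(n+\sqrt n\,\varepsilon^{-2})$ queries, which is optimal under mean-squared smoothness [FLLZ18, ZG19, LBZR21]. Peng, Tang, and Jia [PTJ26] showed that it remains optimal when every component is smooth. Wu et al. [WZZ+26] obtained matching bounds under higher-order smoothness. These lower bounds allow the dimension to grow with the problem parameters.

For a single function of one variable, the cost is also known. Chewi, Bubeck, and Salim [CBS23] treated Lipschitz derivatives, and Zhou and Suzuki [ZS26] treated every smoothness order $\nu>1$. Derivative-only algorithms need $\Theta(\varepsilon^{-\nu/(\nu-1)})$ queries if deterministic and $\Theta(\varepsilon^{-1})$ if randomized. With function values, both need $\Theta(\log(1/\varepsilon))$.

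Applied to a finite sum, these algorithms pay a factor $n$. For Lipschitz derivatives and randomized derivative queries, the two lines of work give the upper bound $O(\min\{n\varepsilon^{-1},\,n+\sqrt n\,\varepsilon^{-2}\})$. The best one-dimensional lower bound we know from earlier work is $\Omega(n+\varepsilon^{-1})$. We therefore ask:

> *How much of the factor $n$ can be saved in one dimension, and which assumptions on the components decide this?*

**Our results.** Table 1 gives the answer, with no logarithmic gaps. The parameter $q\in[2,\infty]$ is the moment in which smoothness is measured: $q=2$ is mean-squared smoothness, and $q=\infty$ is individual smoothness.

*Table 1. Query complexities with normalized parameters and $\varepsilon\le c$. Upper bounds use only $f_i'$ or only $f_i$. Lower bounds allow all derivatives up to order $p$ as well.*

| Algorithm | Oracle | Components | Complexity | Theorems |
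|---|---|---|---|---|
| Deterministic | derivatives | general | $\Theta(n\varepsilon^{-\nu/(\nu-1)})$ | 3.2, 5.1 |
| Randomized | derivatives | general | $\Theta(n+n^{1-1/(2\nu)}\varepsilon^{-1})$ | 3.1, 5.1 |
| Randomized | derivatives | nonnegative; $\nu\ge2$, $\varepsilon\le cn^{4-8\nu}$ | $\Theta(n^{1-(1-1/q)/\nu}\varepsilon^{-1})$ | 4.1, 5.2 |
| Deterministic | values | general | $\Theta(n\log(1/\varepsilon))$ | 6.1, 7.1 |
| Randomized | values | general | $\Theta(n+n\log_+(n^{-1/(2\nu)}\varepsilon^{-1}))$ | 6.1, 7.1 |

1. **Derivative-only algorithms can save a factor $n^{1/(2\nu)}$ and no more.** For general components with Lipschitz derivatives, the randomized rate is $\Theta(n+n^{3/4}\varepsilon^{-1})$. This improves both bounds quoted above. The order $\nu$, which does not affect the randomized rate for one function, determines the exponent of $n$. Deterministic algorithms save nothing.

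2. **Nonnegativity separates individual from mean-squared smoothness.** For general components, all $q\ge2$ give the same complexity. For nonnegative components with $\nu\ge2$, each $q$ has its own exponent at high accuracy. The exponents $1/2$ and $3/4$ at $\nu=2$ also occur for high-dimensional convex finite sums [WS16, ZG19], although we assume no convexity.

3. **Randomness can help when function values are available.** At $\varepsilon=n^{-1/(2\nu)}$, randomized algorithms need $\Theta(n)$ queries and deterministic ones need $\Theta(n\log n)$. At the same accuracy, function values give randomized algorithms no advantage over derivatives. Neither effect occurs for a single function.

All our lower bounds extend to every dimension by letting the components depend on one coordinate.

## 2 Preliminaries

**Function classes and stationarity.** Fix an integer $p\ge1$, $\beta\in(0,1]$, and $q\in[2,\infty]$, and let $\nu=p+\beta$. For $w\in\mathbb R^n$ we use the normalized norms $\|w\|_s=(\frac1n\sum_i|w_i|^s)^{1/s}$, with $\|w\|_\infty=\max_i|w_i|$.

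An instance is $\mathbf f=(f_1,\dots,f_n)\in C^p(\mathbb R;\mathbb R^n)$, with average $F$. It belongs to $\mathcal F_q$ if
$$\|\mathbf f^{(p)}(x)-\mathbf f^{(p)}(y)\|_q\le|x-y|^\beta\quad\text{for all }x,y,\qquad F(0)-\inf F\le1.$$
Thus $\mathcal F_\infty\subseteq\mathcal F_q\subseteq\mathcal F_2$, and $F$ satisfies the scalar Hölder condition with constant one. The subclass $\mathcal F_q^+$ also requires $f_i\ge0$ for every $i$ and $F(0)\le1$. A point $x$ is $\varepsilon$-stationary if $|F'(x)|<\varepsilon$.

A general Hölder constant $L$ and gap $\Delta$ reduce to this case through $\mathbf f((\Delta/L)^{1/\nu}x)/\Delta$. This replaces $\varepsilon$ by $\varepsilon/(L^{1/\nu}\Delta^{1-1/\nu})$.

**Oracle models.** A query is a pair $(i,x)$. The oracles $\mathcal O^0$ and $\mathcal O^1$ return $f_i(x)$ and $f_i'(x)$, respectively. The oracle $\mathcal O^{1:p}$ returns $f_i'(x),\dots,f_i^{(p)}(x)$, and $\mathcal O^{0:p}$ returns these together with $f_i(x)$.

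**Algorithms and query complexity.** Algorithms are adaptive and may output an unqueried point. Let $\mathcal C_{\rm det}(\mathcal F,\mathcal O)$ be the least worst-case number of queries with which a deterministic algorithm solves every instance of $\mathcal F$. Define $\mathcal C_{\rm rand}(\mathcal F,\mathcal O)$ likewise, with success probability at least $1/2$ on each instance and the budget enforced on every run. When a proof runs an algorithm outside its class, we cut it off at its budget.

Constants $c,C$, and those implicit in asymptotic notation, depend only on $p,\beta,q$. We write $\log_+t=\max\{0,\log t\}$ and
$$\varepsilon_n=n^{1/(2\nu)}\varepsilon.$$

**Smooth steps.** Fix a nondecreasing $\Phi\in C^\infty(\mathbb R)$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. If $u^{(p)}$ and $u^{(p+1)}$ are bounded in norm by $B$, then $u^{(p)}$ has $\beta$-Hölder constant at most $2B$. Dilating $u$ by $H$ divides that constant by $H^\nu$. Hence there is a constant $K\ge2$ such that, in any norm, the $p$-th derivative of
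$$\sum_{b\ge0}w_b\,\Phi(x/H-b)\quad\text{has Hölder constant at most}\quad KH^{-\nu}\sup_b\|w_b\|.\tag{1}$$

**Interpolation.** The *nodes* of $I=[a,a+s]$ are $a+ks/p$ for $0\le k\le p$. Let $\mathsf Q_Iu$ be the polynomial of degree at most $p$ that interpolates $u$ at all nodes. Let $\Pi_Iu$ be the polynomial of degree at most $p-1$ that interpolates $u$ at the first $p$ nodes. The next lemma is a vector-valued form of standard estimates, also used in [ZS26]. It is proved in Appendix A.

**Lemma 2.1 (Interpolation).** *There is a constant $A\ge1$ such that the following hold for every norm and every $x\in I$.*

1. *If $\|u\|\le B$ at the nodes, then $\|\Pi_Iu(x)\|\le AB$ and $\|(\mathsf Q_Iu)'(x)\|\le AB/s$.*
2. *If $u^{(p)}$ has Hölder constant at most one, then $\|u'(x)-(\Pi_Iu')(x)\|$ and $\|u'(x)-(\mathsf Q_Iu)'(x)\|$ are at most $As^{\nu-1}$.*

## 3 Lower Bounds for Derivative-Only Algorithms

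**Theorem 3.1 (Randomized lower bound).** *For $n\ge1$ and $0<\varepsilon\le c$,*
$$\mathcal C_{\rm rand}(\mathcal F_\infty,\mathcal O^{1:p})=\Omega\big(n+n^{1-1/(2\nu)}\varepsilon^{-1}\big).$$

**Theorem 3.2 (Deterministic lower bound).** *For $n\ge1$ and $0<\varepsilon\le c$,*
$$\mathcal C_{\rm det}(\mathcal F^+_\infty,\mathcal O^{1:p})=\Omega\big(n\varepsilon^{-\nu/(\nu-1)}\big).$$

Theorem 3.2 applies the resisting oracle of [ZS26] to each component. Theorem 3.1 starts from the hidden upward step of [CBS23, ZS26]. We widen the step and encode it as a small bias across all components. Such biases are classical in lower bounds for mean estimation; compare the dense hiding of [PTJ26].

### 3.1 Hard Family

Set
$$n_0=\lfloor n/2\rfloor,\qquad k=\lfloor\sqrt n\rfloor,\qquad \gamma=k/n,\qquad \tau=\lceil n/500\rceil.$$
A *column* is a random vector $z-(n_0/n)\mathbf 1$, where $z$ is uniform among the vectors in $\{0,1\}^n$ with a prescribed number of ones. This number is $n_0$ for a *plain* column and $n_0+k$ for a *marked* column. The entries lie in $[-1,1]$, and their average is exactly $0$ or $\gamma$, respectively.

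Let $H=\gamma^{-1/\nu}=\Theta(n^{1/(2\nu)})$ and $m=\lfloor1/(KH\varepsilon)\rfloor$, and suppose $m\ge1$. Take independent columns $\xi_0,\dots,\xi_{m-1}$, exactly one of them marked, and define
$$\mathbf f(x)=-\varepsilon x\,\mathbf 1+\frac{H^\nu}{K}\sum_{b\ge0}\xi_{b\bmod m}\,\Phi(x/H-b).\tag{2}$$

### 3.2 Properties and Proof Sketch

The following two lemmas are used again in Section 6.

**Lemma 3.3 (Reading columns).** *Let $P$ and $P'$ be laws of a finite family of independent columns. Suppose they differ only in that the columns in a set $B$ are plain under $P$ and marked under $P'$. Consider an adaptive procedure that reads at most $\tau-1$ entries of each column in $B$, and let $R$ be the total number it reads in these columns. Then its transcripts under $P$ and $P'$ have total variation distance at most $\sqrt{7\,\mathbb E_PR/(2n)}$.*

**Lemma 3.4 (One pass).** *For $n\ge1$ and $0<\varepsilon\le c$, we have $\mathcal C_{\rm rand}(\mathcal F_\infty,\mathcal O^{0:p})\ge n/4$.*

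*Proof sketch of Theorem 3.1.* Plain columns cancel in the average, so stationary points occur only in blocks that carry the marked column. A derivative query reads at most one entry. By Lemma 3.3, the algorithm must spend $\Omega(n)$ queries on each of $\Omega(m)$ columns. Full proofs for this section are in Appendix B. ∎

## 4 Lower Bound for Nonnegative Components

**Theorem 4.1 (Nonnegative lower bound).** *For $n\ge1$, $q\in[2,\infty]$, and $0<\varepsilon\le c\,n^{4-8\nu}$,*
$$\mathcal C_{\rm rand}(\mathcal F_q^+,\mathcal O^{1:p})=\Omega\big(n^{1-(1-1/q)/\nu}\varepsilon^{-1}\big).$$

The components in (2) can take large negative values. We instead give one hidden component an upward step of height $n$. The other components would then descend below zero, so the hidden component must pass its height on to them. A visible transfer would reveal its index, and the algorithm could then search that component alone.

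We therefore conceal the transfer among many small random exchanges that leave $F$ unchanged. This uses the difficulty of Monte Carlo integration [Bak59]. The exponent $2\nu/(2\nu-1)$ in the number of exchanges is the one that appears in the line-integration algorithm of [ZSS26].

### 4.1 Hard Family

In this section, set
$$H=(2Kn^{1-1/q})^{1/\nu},\qquad m=\Big\lfloor\frac1{4H\varepsilon}\Big\rfloor,\qquad T=mH,$$
$$r=\big\lfloor(T^\nu/K)^{2/(2\nu-1)}\big\rfloor,\qquad h=\frac Tr,\qquad a=\frac1{16\sqrt r},\qquad \lambda=\frac{16n}{\sqrt r}.$$
Fix $i\in[n]$ and $j\in\{0,\dots,m-1\}$. Draw $Z_0,\dots,Z_{r-1}$ independently: each is set to $i$ with probability $\lambda$ and is otherwise uniform on $[n]$. Let $e_1,\dots,e_n$ be the coordinate vectors. For $x\le2T$, define
$$\mathbf f(x)=(1-\varepsilon x)\mathbf 1+ne_i\,\Phi\Big(\frac xH-j\Big)+a\sum_{b=0}^{r-1}\Big(\frac{\mathbf 1}n-e_{Z_b}\Big)\Phi\Big(\frac{x-T}h-b\Big).\tag{3}$$
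Extend it by $\mathbf f(x+2T)=\mathbf f(x)+\mathbf f(2T)-\mathbf f(0)$ for $x\ge0$. Let $B_j$ be the union of the translates of $(jH,(j+1)H)$ by nonnegative multiples of $2T$.

### 4.2 Properties and Proof Sketch

**Lemma 4.2 (Properties of the hard family).** *Under the assumptions of Theorem 4.1:*

1. ***Parameters.*** *We have $m\ge8$, $r\ge4096\,n^4m$, and $\lambda\le1/2$.*
2. ***Admissibility.*** *With probability at least $15/16$, $\mathbf f\in\mathcal F_q^+$.*
3. ***Localization.*** *Outside $B_j$, we have $F'=-\varepsilon$.*

*Proof sketch of Theorem 4.1.* There are so many exchanges that $nm/4$ queries cannot reliably detect their bias toward $i$. With unbiased exchanges, the algorithm has to search through $nm$ possible pairs $(i,j)$. Full proofs are in Appendix C. ∎

## 5 Upper Bounds for Derivative-Only Algorithms

**Theorem 5.1 (General components).** *For $n\ge1$ and $0<\varepsilon\le1/2$,*
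$$\mathcal C_{\rm det}(\mathcal F_2,\mathcal O^1)=O\big(n\varepsilon^{-\nu/(\nu-1)}\big),\qquad \mathcal C_{\rm rand}(\mathcal F_2,\mathcal O^1)=O\big(n+n^{1-1/(2\nu)}\varepsilon^{-1}\big).$$

**Theorem 5.2 (Nonnegative components).** *For $\nu\ge2$, $q\in[2,\infty]$, $n\ge1$, and $0<\varepsilon\le1/2$,*
$$\mathcal C_{\rm rand}(\mathcal F_q^+,\mathcal O^1)=O\big(n^{1-(1-1/q)/\nu}\varepsilon^{-1}+n\log(1/\varepsilon)\big).$$

In the range of Theorem 4.1 we have $n\le\varepsilon^{-1/4}$. The first term then dominates, and the two bounds match.

**Algorithm.** Compute $F'(0)$ and stop if $0$ is $\varepsilon$-stationary. After a reflection, we may assume $F'(0)\le-\varepsilon$. Additive constants are invisible to the oracle, so in both theorems we may assume $F\ge0$ and $F(0)\le1$. Put
$$T=2/\varepsilon,\qquad g=F'+\varepsilon,\qquad M=\max_{0\le x\le T}\big(F(x)+\varepsilon x\big)\ge2.$$
The algorithm does not know $M$.

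We look for $x\in[0,T]$ with $g(x)>0$. Such a point is either $\varepsilon$-stationary or satisfies $F'(x)\ge\varepsilon$. In the second case, the bisection of Lemma 7.2 on $[0,x]$ finishes with probability at least $9/10$, using $O(n+n\log_+(1/\varepsilon_n))$ queries.

Given a length $H$, divide $[0,T]$ into $\lceil T/H\rceil$ equal cells. Compute $\Pi_I\mathbf f'$ on every cell $I$, at total cost $O(n+nT/H)$. For $x\in I$ and a uniform index $i$, one more query gives the unbiased estimate
$$f_i'(x)-(\Pi_If_i')(x)+(\Pi_IF')(x)+\varepsilon\tag{4}$$
of $g(x)$. This is a control variate in the manner of [JZ13]. Three lemmas complete the search.

**Lemma 5.3 (Variance).** *On $\mathcal F_2$ with $H=n^{1/(2\nu)}$, the estimate (4) has variance at most $A^2n/H^2$. On $\mathcal F_q^+$ with $\nu\ge2$ and $H=n^{(1-1/q)/\nu}$, it has variance at most $CMn/H^2$.*

**Lemma 5.4 (Rising points).** *If $X$ is uniform on $[0,T]$, then for every $\sigma>0$,*
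$$\mathbb E\min\{g(X)_+/\sigma,1\}\ge\frac{c}{T\sigma/M+TM^{-1/\nu}+1}.$$

**Lemma 5.5 (Screening).** *Given $\sigma,\rho>0$, there is a procedure that makes $O(n+\sqrt n/\rho)$ queries on every run and either fails or returns a point with $g>0$. If (4) has variance at most $\sigma^2$ on $[0,T]$ and $\mathbb E\min\{g(X)_+/\sigma,1\}\ge\rho$, it succeeds with probability at least $4/5$.*

The procedure is Algorithm 1. It resembles searches for a biased coin whose bias is unknown [JHR16].

> **Algorithm 1: Screen$(\sigma,\rho)$**
>
> For each integer $j\ge0$ with $s_j:=8^j/\sqrt n\le1$, repeat the following $k_j:=\lceil80s_j/\rho\rceil$ times.
>
> 1. Draw $X$ uniformly from $[0,T]$.
> 2. If $j\ge1$, form two independent means, each of $m_j:=\lceil8n/16^j\rceil$ estimates (4) at $X$. Discard $X$ unless both are at least $\sigma s_j/2$.
> 3. If $X$ was kept, compute $g(X)$ exactly, and return $X$ if $g(X)>0$.

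*Proof sketch of Theorems 5.1 and 5.2.* With $\sigma$ of order $\sqrt n/H$, screening costs $O(n+nT/H)$, the same as building the control variates. For nonnegative components we try each dyadic value of $M$. A larger $M$ increases the variance, but it increases the total rise faster, so the leading costs form a geometric series. Full proofs are in Appendix D. ∎

## 6 Lower Bounds with Full Information

**Theorem 6.1 (Full-information lower bounds).** *For $n\ge1$ and $0<\varepsilon\le c$,*
$$\mathcal C_{\rm det}(\mathcal F_\infty,\mathcal O^{0:p})=\Omega\big(n\log(1/\varepsilon)\big),\qquad \mathcal C_{\rm rand}(\mathcal F_\infty,\mathcal O^{0:p})=\Omega\big(n+n\log_+(1/\varepsilon_n)\big).$$

### 6.1 Hard Family

We use nested wells indexed by a binary tree, as in lower bounds for continuum-armed bandits [Kle04]. Let $G$ be the even function with $G(0)=0$ and $G'(x)=\Phi(2x-2)$ for $x\ge0$. Fix a smooth $\phi:\mathbb R\to[0,1]$ such that:

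- $\phi=0$ outside $(-2,2)$ and $\phi=1$ on $[\frac14,\frac34]$;
- $\phi'>0$ on $(-2,\frac14)$ and $\phi'<0$ on $(\frac34,2)$.

Set $x_\varnothing=0$. For a word $v\in\{-1,1\}^j$ and a sign $b$, define
$$x_{vb}=x_v+\tfrac b2\,4^{-j},\qquad U_v=\{x:|x-x_v|<2\cdot4^{-j}\},\qquad W_{vb}(x)=4^{-j(p+2)}\phi\big(b\,4^j(x-x_v)\big).$$
The cells $U_{vb}$ of the two children are disjoint and contained in $U_v$. The function $W_{vb}$ and all its derivatives vanish outside $U_v$.

For a word $\theta$ of length $J$, let $\theta_j$ be its prefix of length $j$, and put
$$V_\theta=G-\sum_{j=1}^JW_{\theta_j}.$$

### 6.2 Properties and Proof Sketch

**Lemma 6.2 (Properties of the hard family).** *There are constants $K'\ge2$ and $c_0>0$ with the following properties.*

1. ***Regularity.*** *Every finite combination $w_\varnothing G-\sum_uw_uW_u$ with coefficients in $[-2,2]$ has a $p$-th derivative with Hölder constant at most $K'$.*
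2. ***Initial gap.*** *We have $V_\theta(0)-\inf V_\theta\le2$.*
3. ***Localization.*** *If $\theta$ has length $J$ and $x\notin U_\theta$, then $|V_\theta'(x)|\ge c_04^{-(p+1)J}$.*

*Proof sketch of Theorem 6.1.* Against a deterministic algorithm, we place the next well in components that have not been queried in the current cell. Against a randomized algorithm, every tree node receives a column, and the columns along a random path are marked. One query can read entries at all depths. However, its chance of following an unknown continuation of the path halves at each level. In both cases, each level costs $\Omega(n)$ queries. Full proofs are in Appendix E. ∎

## 7 Upper Bounds for Zeroth-Order Algorithms

**Theorem 7.1 (Function-value upper bounds).** *For $n\ge1$ and $0<\varepsilon\le1/2$,*
$$\mathcal C_{\rm det}(\mathcal F_2,\mathcal O^0)=O\big(n\log(1/\varepsilon)\big),\qquad \mathcal C_{\rm rand}(\mathcal F_2,\mathcal O^0)=O\big(n+n\log_+(1/\varepsilon_n)\big).$$

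**Algorithm.** We combine the use of secants in [CBS23, ZS26] with recursive variance reduction [NLST17]. The procedure has two modes, so that it also serves Section 5.

Its input is an interval $I_0$ of length at most $8/\varepsilon$. Let $J\ge1$ be the least integer for which $h=2^{-J}|I_0|$ satisfies $A(2h)^{\nu-1}\le\varepsilon/8$.

- In *derivative mode*, $g_i=f_i'$. The *probes* of a function $u$ on $[a,b]$ are $u(a)$ and $u(b)$.
- In *value mode*, $g_i(x)=(f_i(x+h)-f_i(x))/h$. There is a third probe, the mean of $u(a),u(a+h),\dots,u(b-h)$. For $u=g_i$ it equals $(f_i(b)-f_i(a))/(b-a)$.

Each probe of $g_i$ costs at most two queries. Write $g_S$ for the average of the $g_i$ over a multiset $S$, and $\bar g=g_{[n]}$. Let $d(u,I)$ be the distance from $0$ to the convex hull of the probes of $u$ on $I$. Fix a small constant $c_1>0$.

> **Algorithm 2: SampledBisection$(I_0)$**
>
> For $j=0,\dots,J-1$:
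>
> 1. Set $t_j=|I_j|^{\nu-1}/(c_1\varepsilon\sqrt n)$. If $j=0$ or $t_j\ge1$, let $S_j=[n]$. Otherwise let $S_j$ consist of $\lceil nt_j\rceil$ independent uniform indices.
> 2. Set $\pi_0=0$, or $\pi_j=\pi_{j-1}+\Pi_{I_j}(g_{S_{j-1}}-g_{S_j})$ if $j\ge1$.
> 3. Let $I_{j+1}$ be a half of $I_j$ that minimizes $d(g_{S_j}+\pi_j,\cdot)$.
>
> Write $I_J=[a,a+h]$ and $I'=[a,a+2h]$. Compute $P=\Pi_{I'}F'$ in derivative mode, or $P=(\mathsf Q_{I'}F)'$ in value mode. Return a minimizer of $|P|$ on $I'$.

**Lemma 7.2 (Sampled bisection).** *On $\mathcal F_2$, Algorithm 2 makes $O(n+n\log_+(1/\varepsilon_n))$ queries. It returns an $\varepsilon$-stationary point with probability at least $9/10$ in each of these cases:*

1. *in derivative mode, if $F'$ has opposite signs at the endpoints of $I_0$;*
2. *in value mode, if $I_0=[-4/\varepsilon,4/\varepsilon]$.*

*Proof sketch of Theorem 7.1.* Only $O(1+\log_+(1/\varepsilon_n))$ steps use all components. After them, the sample sizes and the new sampling errors both decrease geometrically. The polynomials $\pi_j$ keep the earlier errors consistent from step to step, so their total effect is also a geometric sum. Full proofs are in Appendix F. ∎

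## 8 Conclusion

For general finite sums on the line, the deterministic complexities are $n$ times those of a single function. The randomized complexities are $n$ times those of a single function with Hölder constant $L/\sqrt n$, subject to a minimum of order $n$. For nonnegative components with $\nu\ge2$, the high-accuracy randomized derivative-only rate also depends on the moment in which smoothness is measured.

Two questions about nonnegative components remain open. We do not determine this rate when $\varepsilon>cn^{4-8\nu}$, where an algorithm might detect the transfer used in Section 4. We also do not determine it for $\nu<2$ and $q>2$.

## References

[Bak59] N. S. Bakhvalov. On the approximate calculation of multiple integrals. 1959. English translation in *Journal of Complexity*, 2015.

[CBS23] S. Chewi, S. Bubeck, and A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. *ALT*, 2023.

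[FLLZ18] C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

[JHR16] K. Jamieson, D. Haas, and B. Recht. The power of adaptivity in identifying statistical alternatives. *NeurIPS*, 2016.

[JZ13] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

[Kle04] R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. *NeurIPS*, 2004.

[LBZR21] Z. Li, H. Bao, X. Zhang, and P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.

[NLST17] L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

[PTJ26] Y. Peng, Z. Tang, and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

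[WS16] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[WZZ+26] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Matching upper and lower bounds for higher-order nonconvex finite-sum optimization. arXiv:2609.28202, 2026.

[ZG19] D. Zhou and Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. *ICML*, 2019.

[ZS26] H. Zhou and T. Suzuki. On the complexity of finding stationary points of $p$-th order Hölder smooth functions in one dimension. arXiv:2610.16295, 2026.

[ZSS26] H. Zhou, M. Sugiyama, and T. Suzuki. Finding stationary points under higher-order smoothness: Trapping algorithms and first-order lower bounds. arXiv:2610.02791, 2026.

## A Proof of Lemma 2.1

Part 1 follows from the Lagrange formula after rescaling $I$ to $[0,1]$.

For part 2, let $R$ be the degree-$p$ Taylor polynomial of $u$ at $a$. On $I$ we have $\|(u-R)^{(p)}\|\le s^\beta$. Repeated integration gives $\|u'-R'\|\le s^{\nu-1}$ and $\|u-R\|\le s^\nu$. Since $\Pi_IR'=R'$ and $\mathsf Q_IR=R$, applying part 1 to these remainders proves part 2, after enlarging $A$. ∎

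## B Proofs in Section 3

In the lower-bound proofs, $N$ is the budget of a correct algorithm, and transcripts include its random seed.

### B.1 Proof of Lemma 3.3

If $\tau=1$, no column in $B$ is read, and the transcripts have the same law. Otherwise $n>500$, so $k\le n/8$ and $\tau-1\le n/8$.

Given a transcript, the columns remain independent, and each is uniform among the vectors consistent with its known entries. Reading a column outside $B$, or rereading an entry, therefore contributes no divergence.

Suppose a new entry is read in a column of $B$ for which $t\le n/8$ bits of $z$ are known, $s$ of them ones. The new bit is one with probability
$$a=\frac{n_0-s}{n-t}\quad\text{under }P,\qquad b=\frac{n_0+k-s}{n-t}\quad\text{under }P'.$$
Under $P'$, at least $n/4$ ones and $n/4$ zeros remain, so $b\in[1/4,3/4]$. Thus
$$\mathrm{KL}(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(b))\le\frac{(a-b)^2}{b(1-b)}\le\frac{64}{49n}\cdot\frac{16}3\le\frac7n.$$
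The chain rule bounds the divergence of the transcripts by $7\,\mathbb E_PR/n$. Pinsker's inequality finishes the proof. ∎

### B.2 Proof of Lemma 3.4

We use the standard device of hiding a linear term in one component; see, for example, [WZZ+26]. Let $u(x)=c_2\sqrt{1+x^2}$, with $c_2\in(0,1]$ small enough that $u^{(p)}$ has Hölder constant at most one. Assume $8\varepsilon\le c_2$.

Choose $i_*\in[n]$ and $\mu\in\{2\varepsilon,4\varepsilon,6\varepsilon,8\varepsilon\}$ uniformly and independently, and set
$$f_i(x)=u(x)-n\mu x\,\mathbf 1\{i=i_*\}.$$
Then $F(x)=u(x)-\mu x\ge0$ and $F(0)\le1$, so $\mathbf f\in\mathcal F_\infty$. The solution sets $\{|u'-\mu|<\varepsilon\}$ are disjoint for the four values of $\mu$.

Fix the seed, and run the algorithm with every component equal to $u$. It touches at most $N$ indices. For an untouched $i_*$, the output is unchanged and is correct for at most one $\mu$. Averaging gives $1/2\le N/n+1/4$. ∎

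### B.3 Proof of Theorem 3.1

If $m=0$, then $1/\varepsilon_n=O(1)$, and Lemma 3.4 suffices. Assume $m\ge1$. Let $P_j$ be the law in which only column $j$ is marked, and $P_\varnothing$ the law in which none is. Put
$$B_j=\bigcup_{b\ge0,\ b\equiv j\ (\mathrm{mod}\ m)}(bH,(b+1)H).$$

**Admissibility.** By (1), every component of (2) satisfies the Hölder condition. Since $\gamma H^\nu=1$, under $P_j$ we have
$$F(x)=-\varepsilon x+\frac1K\sum_{b\ge0,\ b\equiv j\ (\mathrm{mod}\ m)}\Phi(x/H-b).$$
For an integer $l\ge0$ and $x\in[lmH,(l+1)mH]$, this is at least $-(l+1)\varepsilon mH+l/K\ge-1/K$. Also $F(0)=0$, and $F\ge0$ on the negative half-line. Hence $\mathbf f\in\mathcal F_\infty$. Outside $B_j$ we have $F'=-\varepsilon$, so every solution lies in $B_j$.

**Query counting.** Append $\tau$ queries at the output point. Let $E_j$ be the event that at least $\tau$ queries are posed in $B_j$. Then $P_j(E_j)\ge1/2$.

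Stop the run when its $\tau$-th query in $B_j$ is posed, before that query is answered. The stopped transcript determines $E_j$. Only queries in $B_j$ depend on column $j$, and each depends on one entry. Thus at most $\tau-1\le n/500$ entries of that column are read. Lemma 3.3 gives $P_\varnothing(E_j)\ge1/2-1/8$.

The sets $B_j$ are disjoint, so $N+\tau\ge\frac38m\tau$. Lemma 3.4 gives $\tau\le n\le4N$. Therefore $N=\Omega(n(1+m))=\Omega(n+n/\varepsilon_n)$. ∎

### B.4 Proof of Theorem 3.2

Answer every query with $(-\varepsilon,0,\dots,0)$. Let $h=(C\varepsilon)^{1/(\nu-1)}$. Let $E_i$ be the set of points within distance $h$ of the output or of a query to component $i$.

Fix a smooth probability density $\varphi$ supported in $[-\frac12,\frac12]$, and define
$$\psi_i=\mathbf 1_{E_i}*\big(h^{-1}\varphi(\cdot/h)\big),\qquad f_i(x)=\varepsilon\int_x^\infty\psi_i(t)\,dt.$$
Then $f_i\ge0$, and $f_i'=-\varepsilon$ near the output and near every query to component $i$. The replies are reproduced, and the output is not $\varepsilon$-stationary.

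Since $|\psi_i^{(l)}|=O(h^{-l})$ for $l\le p$, the Hölder constant of $f_i^{(p)}$ is $O(\varepsilon h^{1-\nu})$. This is at most one for large $C$. Finally, $F(0)\le2\varepsilon h(N/n+1)$. The algorithm is correct on $\mathcal F_\infty^+$, so this quantity exceeds one. For small $\varepsilon$, it follows that $N\ge n/(4\varepsilon h)$. ∎

## C Proofs in Section 4

### C.1 Proof of Lemma 4.2

**Parameters.** We have $1\le H\le2Kn$ and $\varepsilon\le cn^{-4}$. For small $c$, this gives $m\ge8$ and $1/(8\varepsilon)\le T\le1/(4\varepsilon)$. Since $m\le T$, there is a constant $c'>0$, independent of $c$, such that
$$r\ge c'\,T^{1+1/(2\nu-1)}\ge c'm\,(8\varepsilon)^{-1/(2\nu-1)}\ge c'(8c)^{-1/(2\nu-1)}\,mn^4.$$
For small $c$, this is at least $4096\,n^4m$. In particular, $\lambda\le1/2$.

**Regularity.** The period $2T$ is a multiple of both $H$ and $h$, so (1) applies to both families of steps in the extended function. In the norm $\|\cdot\|_q$, the large steps contribute at most $KH^{-\nu}n^{1-1/q}=1/2$ to the Hölder constant. The exchanges contribute at most
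$$Kah^{-\nu}=\frac{Kr^{\nu-1/2}}{16\,T^\nu}\le\frac1{16}.$$

**Nonnegativity.** Consider the vector martingale $D_t=a\sum_{b<t}(\mathbb Ee_{Z_b}-e_{Z_b})$. Kolmogorov's inequality in each coordinate gives
$$\mathbb P\Big(\max_{t\le r}\|D_t\|_\infty>\tfrac14\Big)\le16a^2r\sum_{l=1}^n\mathbb P(Z_0=l)=\frac1{16}.$$
Suppose this event does not occur. Since $ra\lambda=n$, the last two terms of (3) at $x=T+th$ sum to
$$\Big(1-\frac tr\Big)ne_i+\frac tr\mathbf 1+D_t.$$
Every coordinate is at least $t/r-1/4$. Between consecutive such points, the sum is a convex combination of its two endpoint values. On $[0,T]$ it is nonnegative.

As $2\varepsilon T\le1/2$, every component is at least $1/4$ on $[0,2T]$. Its net change over the period is at least $-\frac12+1-\frac14>0$. Hence every component is nonnegative on $[0,\infty)$, and it is at least one on $(-\infty,0]$. Finally, $F(0)=1$.

**Localization.** Each exchange vector has average zero, so $F'=-\varepsilon$ outside $B_j$. ∎

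### C.2 Proof of Theorem 4.1

Append $n$ queries at the output point, one for each component. Suppose for a contradiction that $N+n\le nm/4$. Let $E_{ij}$ be the event that component $i$ is queried in $B_j$. We compare three laws:

- $P_{ij}$ is the law of the hard instance;
- $P_i$ has the same exchanges but omits the large steps;
- $P_\varnothing$ omits the large steps and has uniform $Z_b$.

Lemma 4.2 gives $P_{ij}(E_{ij})\ge\frac{15}{16}\cdot\frac12$. Until $E_{ij}$ occurs, the large steps affect no derivative reply. Hence $P_i(E_{ij})=P_{ij}(E_{ij})$.

Under $P_i$ and $P_\varnothing$, each query can be answered by revealing at most one $Z_b$. The law $\pi$ of $Z_b$ under $P_i$ satisfies $\pi_l\ge1/(2n)$ for all $l$, so
$$\mathrm{KL}(\mathrm{Unif}\,\|\,\pi)\le\sum_l\frac{(\pi_l-1/n)^2}{\pi_l}\le2n\lambda^2.$$
By the chain rule and Pinsker's inequality, the two transcripts have total variation distance at most
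$$\sqrt{n\lambda^2(N+n)}\le\sqrt{64\,n^4m/r}\le\tfrac18.$$
Thus $P_\varnothing(E_{ij})\ge11/32$ for all $nm$ pairs $(i,j)$. Each query accounts for at most one pair, so $N+n\ge11nm/32$, a contradiction.

Therefore $N>nm/4-n\ge nm/8=\Omega(n/(H\varepsilon))$. ∎

## D Proofs in Section 5

### D.1 Proof of Lemma 5.3

The variance of (4) is at most $\|\mathbf f'(x)-(\Pi_I\mathbf f')(x)\|_2^2$. The first claim follows from Lemma 2.1, because $H^{\nu-1}=\sqrt n/H$.

For the second claim, nonnegativity gives $\|\mathbf f(y)\|_1=F(y)\le M$ on $[0,T]$.

**The case $\nu=2$, $q=\infty$.** Here $0\le f_i(y-f_i'(y))\le f_i(y)-f_i'(y)^2/2$. Hence $\|\mathbf f'(y)\|_2^2\le2M$ on $[0,T]$. By Lemma 2.1, the variance is at most $2(1+A)^2M$, and $n/H^2=1$.

**All other cases.** Define $\vartheta\in[0,1/2]$ by $(1-\vartheta)(1-1/q)=1/2$. Then $\alpha:=\nu(1-\vartheta)-1$ is positive. Hölder's inequality gives $\|w\|_2\le\|w\|_1^{\vartheta}\|w\|_q^{1-\vartheta}$.

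Fix $y\in I$. Choose intervals $I=I^0\supset I^1\supset\cdots$ containing $y$, with lengths $s_l=2^{-l}|I|$. Put $D_l=(\mathsf Q_{I^l}\mathbf f)'(y)$. The two parts of Lemma 2.1 give
$$\|D_l\|_1\le AM/s_l,\qquad \|D_l-\mathbf f'(y)\|_q\le As_l^{\nu-1}.$$
Consequently $D_l\to\mathbf f'(y)$, and
$$\|D_{l+1}-D_l\|_2\le C(M/s_l)^\vartheta s_l^{(\nu-1)(1-\vartheta)}=CM^\vartheta s_l^\alpha.$$
Sum over $l$, and use $|I|\le H$, $H^\alpha=\sqrt n/H$, and $M^\vartheta\le\sqrt M$. This yields
$$\|\mathbf f'(y)-(\mathsf Q_I\mathbf f)'(y)\|_2\le C\sqrt{Mn}/H\qquad(y\in I).$$
The operator $\Pi_I$ reproduces $(\mathsf Q_I\mathbf f)'$. By part 1 of Lemma 2.1, the same bound holds for $\mathbf f'-\Pi_I\mathbf f'$, up to a factor $1+A$. ∎

### D.2 Proof of Lemma 5.4

The function $u(x)=F(x)+\varepsilon x$ takes values in $[0,M]$ on $[0,T]$, and $u'=g$. Apply Lemma 2.1 on subintervals of length $s=\min\{M^{1/\nu},T\}$. It gives
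$$B:=\max_{[0,T]}|g|\le AM/s+As^{\nu-1}\le2AM\big(M^{-1/\nu}+T^{-1}\big).$$
Since $u(0)\le1$ and $u$ attains $M$, we have $\int_0^Tg_+\ge M-1\ge M/2$. Also $\min\{g_+/\sigma,1\}\ge g_+/(\sigma+B)$. The expectation is therefore at least $M/(2T(\sigma+B))$, which proves the claim. ∎

### D.3 Proof of Lemma 5.5

Every returned point has been checked exactly. Assume now that the variance and expectation hypotheses hold.

**One test.** By Chebyshev's inequality, a mean at level $j\ge1$ differs from $g(X)$ by at least $\sigma s_j/2$ with probability at most $4/(m_js_j^2)\le4^{-j}/2$. A point with $g\ge\sigma s_j$ is therefore kept with probability at least $1/4$. A point with $g\le0$ is kept with probability at most $16^{-j}$.

**Success.** Let $\omega_0=\mathbb P(g(X)>0)$, and let $\omega_j=\mathbb P(g(X)\ge\sigma s_j)$ for $j\ge1$. Successive $s_j$ have ratio $8$, and the largest exceeds $1/8$. Hence, for every real $u$,
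$$\min\{u_+,1\}\le8s_0\mathbf 1\{u>0\}+8\sum_{j\ge1}s_j\mathbf 1\{u\ge s_j\},$$
where the sum is over the levels used. Thus $\sum_js_j\omega_j\ge\rho/8$. The trials are independent, so all of them fail with probability at most
$$\exp\Big(-\frac14\sum_jk_j\omega_j\Big)\le e^{-5/2}<\frac1{10}.$$

**Cost.** At most one exact evaluation takes place at a point with $g>0$. Every level has $n/16^j\ge1$, so $m_j\le9n/16^j$. The expected number of queries is at most
$$n+19n\sum_jk_j16^{-j}\le n+19n\sum_{j\ge0}\Big(16^{-j}+\frac{80\cdot2^{-j}}{\rho\sqrt n}\Big)=O(n+\sqrt n/\rho).$$
Abort at ten times this bound. This enforces the budget on every input. Under the hypotheses, it adds at most $1/10$ to the failure probability. ∎

### D.4 Proof of Theorem 5.1

Theorem 5.1 of [ZS26] solves the normalized single-function problem deterministically with $O(\varepsilon^{-\nu/(\nu-1)})$ derivative queries. Applying it to $F$ gives the first bound.

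For the second, take $H=n^{1/(2\nu)}$ and $\sigma=A\sqrt n/H\ge1$. Since $M\ge2$, Lemmas 5.3 and 5.4 verify the hypotheses of Lemma 5.5 with $\rho=c/(T\sigma)$. Interpolation and screening together cost $O(n+nT/H)=O(n+n/\varepsilon_n)$. This also bounds the cost of the final bisection. The success probability is at least $4/5-1/10>1/2$. ∎

### D.5 Proof of Theorem 5.2

Take $H=n^{(1-1/q)/\nu}\le\sqrt n$. By Lemma 5.3, the variance is at most $\sigma_0^2M$, where $\sigma_0=C\sqrt n/H\ge1$. For each $l=1,\dots,\lceil\nu\log_2T\rceil$, run the procedure of Lemma 5.5 with
$$\sigma_l=2^{l/2}\sigma_0,\qquad \rho_l^{-1}=C'\big(T\sigma_02^{-l/2}+T2^{-l/\nu}+1\big),$$
for a large constant $C'$. Also evaluate $g$ exactly at a large constant number of uniform points.

If $M\le T^\nu$, one of these $l$ satisfies $2^{l-1}<M\le2^l$. By Lemma 5.4, that run meets the hypotheses of Lemma 5.5. If $M>T^\nu$, letting $\sigma\downarrow0$ in Lemma 5.4 gives $\mathbb P(g(X)>0)\ge c/2$, so the exact evaluations suffice. In either case, a point with $g>0$ is found with probability at least $4/5$.

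Interpolation and all runs together cost
$$O\big(nT/H+n\log T+\sqrt n\,\sigma_0T\big)=O\big(nT/H+n\log T\big).$$
The final bisection costs $O(n\log(1/\varepsilon))$ and fails with probability at most $1/10$. ∎

## E Proofs in Section 6

### E.1 Proof of Lemma 6.2

**Regularity and initial gap.** The derivatives $G^{(p)}$ and $G^{(p+1)}$ are bounded. At each point, at most two functions $W_{vb}$ with $|v|=j$ contribute, and their derivatives of orders $p$ and $p+1$ are $O(4^{-j})$. Summing over $j$ proves regularity. Moreover, $V_\theta(0)\le0$ and $V_\theta\ge-\sum_{j\ge0}4^{-j(p+2)}\ge-2$.

**Localization.** The function $W_{\theta_j}$ is maximal on $\{|x-x_{\theta_j}|\le4^{-j}\}$. This interval contains $x_\theta$, since $|x_\theta-x_{\theta_j}|\le\frac23\,4^{-j}$. Similarly, $G$ is minimal on $[-1,1]$, which contains $x_\theta$. All terms of $V_\theta$ are therefore nonincreasing to the left of $x_\theta$ and nondecreasing to its right. Their derivatives never cancel.

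For $x\notin U_\theta$, let $j\le J$ be the least index with $|x-x_{\theta_j}|\ge\frac32\,4^{-j}$. If $j=0$, then $|G'(x)|=1$. Otherwise, the argument $t$ of $\phi$ in $W_{\theta_j}(x)$ satisfies $|t|\le\frac32$ and $|t-\frac12|\ge\frac38$. On this compact set, $|\phi'|\ge c_0$ for some $c_0\in(0,1]$. Hence $|W_{\theta_j}'(x)|\ge c_04^{-(p+1)(j-1)}$. ∎

### E.2 Proof of Theorem 6.1

**Deterministic algorithms.** Put $s=\lfloor n/2\rfloor+1$. The adversary maintains a word $v$ and an instance with average $V_v/K'$. Initially $v=\varnothing$, and every component is $G/K'$. The invariant is that at most $s-1\le n/2$ answered queries lie in $U_v$.

A *move* to a child $u$ of $v$ subtracts $w_iW_u/K'$ from each component $f_i$. We take $w_i=0$ if component $i$ has an answered query in $U_v$. The other weights are equal, and are chosen so that $\frac1n\sum_iw_i=1$. By the invariant, they are at most $2$. A move preserves all earlier replies and changes the average to $V_u/K'$. By Lemma 6.2, the instance stays in $\mathcal F_\infty$.

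Queries are answered from the current instance. When an $s$-th query is posed in $U_v$, the adversary first moves to a child whose cell contains at most half of these $s$ queries. This preserves the invariant, since $\lfloor s/2\rfloor\le s-1$.

Each such move leaves at least $s/2\ge n/4$ queries in $U_v\setminus U_u$, and these sets are disjoint for different moves. So there are at most $4N/n$ moves. After the output is announced, make one more move, to a child whose cell does not contain it. By localization, correctness requires
$$\frac{c_0}{K'}\,4^{-(p+1)(4N/n+1)}<\varepsilon.$$
For small $\varepsilon$, this gives $N=\Omega(n\log(1/\varepsilon))$.

**Randomized algorithms.** Use $\gamma$, $\tau$, and $H=\gamma^{-1/\nu}$ from Section 3, and set
$$J=\Big\lfloor\frac{\log\big(c_0/(K'H\varepsilon)\big)}{(p+1)\log4}\Big\rfloor.$$
If $J<1$, Lemma 3.4 suffices. Otherwise, attach an independent column $\xi_u$ to each nonempty word $u$ of length at most $J$, and let
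$$\mathbf f(x)=\frac{H^\nu}{K'}\Big(\gamma\,G(x/H)\mathbf 1-\sum_u\xi_uW_u(x/H)\Big).$$
Let $P_v$ be the law in which exactly the nonempty prefixes of $v$ are marked. Draw $\theta$ uniformly from $\{-1,1\}^J$, and draw the instance from $P_\theta$. Its average is $V_\theta(x/H)/K'$. By Lemma 6.2, the instance lies in $\mathcal F_\infty$, and all solutions lie in $HU_\theta$.

We say that a query $(i,x)$ is *in* $v$ if $x/H\in U_v$. It can be answered by reading entry $i$ of the two child columns of each such $v$ with $|v|<J$. Append $\tau$ queries at the output point.

Fix $j<J$ and condition on $\theta_j=v$. Stop the run when the $\tau$-th query in $v$ is posed, before answering it. Let $E$ be the event that this happens. Correctness gives $P_\theta(E)\ge1/2$.

The laws $P_v$ and $P_\theta$ differ in the columns $\theta_{j+1},\dots,\theta_J$. Column $\theta_{l+1}$ is read only by queries in $\theta_l$, so the stopped run reads at most $\tau-1$ of its entries. Under $P_v$, the stopped transcript is independent of the continuation of $\theta$. Cells of equal depth are disjoint, so a given query in $v$ is in $\theta_l$ with probability at most $2^{j-l}$.

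Averaged over the continuation, the expected number of entries read from the differing columns under $P_v$ is therefore at most $2(\tau-1)\le n/250$. By Lemma 3.3 and Jensen's inequality, the average total variation distance between the stopped transcripts under $P_v$ and $P_\theta$ is at most $\sqrt{7/500}<1/8$.

On $E$, let $D$ be the fraction of the first $\tau$ queries in $v$ that are not in $\theta_{j+1}$. Outside $E$, let $D=0$. The variable $Y=D-\frac12\mathbf 1_E$ lies in $[-\frac12,\frac12]$. Under $P_v$, the child $\theta_{j+1}$ is uniform given the transcript, so $\mathbb EY\ge0$. Under the true law it follows that $\mathbb EY\ge-1/8$, and hence $\mathbb ED\ge1/4-1/8$.

Thus, in expectation, at least $\tau/8$ queries are in $\theta_j$ but not in $\theta_{j+1}$. These sets of queries are disjoint for different $j$, so $N+\tau\ge J\tau/8$. Lemma 3.4 gives $\tau\le n\le4N$. Therefore $N=\Omega(n(1+J))=\Omega(n+n\log_+(1/\varepsilon_n))$. ∎

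## F Proofs in Section 7

### F.1 Proof of Lemma 7.2

**Probes.** Let $I^-$ and $I^+$ be the halves of $I$. The convex hulls of the probes on these halves share the value at the midpoint, so their union is an interval. It contains both endpoint values of $I$. In value mode, it also contains the mean on $I$, which is the average of the means on the halves. Therefore
$$\min_\pm d(u,I^\pm)\le d(u,I).\tag{5}$$
Changing each probe by at most $\eta$ changes $d$ by at most $\eta$. For continuous $u$, the hull lies in $u(I)$, so some $x\in I$ has $|u(x)|\le d(u,I)$.

**The first step.** We claim that $\min_\pm d(\bar g,I_0^\pm)\le\varepsilon/4$. In derivative mode, this follows from (5) and the sign change. In value mode, the gap bound shows that the secant slope of $F$ is at most $\varepsilon/4$ on the left half and at least $-\varepsilon/4$ on the right half. The union of the two hulls is an interval containing both slopes, so it meets $[-\varepsilon/4,\varepsilon/4]$.

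**Error decomposition.** For $j<J$, define
$$z_j=g_{S_j}-\bar g,\qquad r_j=z_j-\Pi_{I_j}z_j.$$
Define polynomials $b_0=0$ and $b_{j+1}=b_j+\Pi_{I_{j+1}}r_j$. Since $z_0=0$, the update of $\pi_j$ gives by induction that $b_j=\pi_j+\Pi_{I_j}z_j$ for $j<J$. The function used at step $j$ is thus
$$g_{S_j}+\pi_j=\bar g+b_j+r_j.$$
Let $\eta_j$ be the largest absolute value among the probes and the node values of $r_j$ on the two halves of $I_j$. By Lemma 2.1, $|b_{j+1}-b_j|\le A\eta_j$ on $I_{j+1}$. The choice of $I_{j+1}$ then gives
$$d(\bar g+b_{j+1},I_{j+1})\le\min_\pm d(\bar g+b_j,I_j^\pm)+(2+A)\eta_j.$$
Use the first-step bound for $j=0$, and (5) for $j\ge1$. Since $|b_J|\le A\sum_j\eta_j$ on $I_J$, we obtain
$$d(\bar g,I_J)\le\frac\varepsilon4+(2+2A)\sum_{j<J}\eta_j.\tag{6}$$

**Size of the errors.** Write $\mathbf g=(g_1,\dots,g_n)$. In value mode, $\mathbf g$ is the derivative of $h^{-1}\int_x^{x+h}\mathbf f$, which satisfies the same Hölder condition as $\mathbf f$. So in both modes, $\|\mathbf g-\Pi_{I_j}\mathbf g\|_2\le A|I_j|^{\nu-1}$ on $I_j$. The same bound holds for each probe of this residual, because a probe is an average of point values.

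If step $j$ uses all components, then $\eta_j=0$. Otherwise, condition on the earlier steps, which determine $I_j$. Each of the $O(1)$ quantities defining $\eta_j$ is a centered mean of at least $nt_j$ independent terms. Hence
$$\mathbb E\eta_j\le\frac{C|I_j|^{\nu-1}}{\sqrt{nt_j}}=Cc_1\varepsilon\sqrt{t_j},$$
with $C$ independent of $c_1$. These $t_j$ are below one and decrease with ratio $2^{1-\nu}$. For small $c_1$, Markov's inequality and (6) give $d(\bar g,I_J)\le\varepsilon/2$ with probability at least $9/10$.

**Output.** On that event, some $x\in I_J$ has $|\bar g(x)|\le\varepsilon/2$. Then some $y\in I'$ has $|F'(y)|\le\varepsilon/2$; in value mode this follows from the mean value theorem. By the choice of $h$, we have $|P-F'|\le\varepsilon/8$ on $I'$. The output therefore satisfies $|F'|\le3\varepsilon/4$.

**Query count.** Step $0$ and the final interpolation cost $O(n)$. Step $j\ge1$ costs $O(|S_{j-1}|+|S_j|)$. Since $t_0=O(\varepsilon_n^{-\nu})$, there are $O(1+\log_+(1/\varepsilon_n))$ steps with $t_j\ge1$.

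By the minimality of $J$, every $1\le j<J$ has $|I_j|^{\nu-1}=\Omega(\varepsilon)$, so $nt_j=\Omega(1)$. The sample sizes of the remaining steps thus sum to $O(n\sum_{t_j<1}t_j)=O(n)$. ∎

### F.2 Proof of Theorem 7.1

The randomized bound is the second case of Lemma 7.2. For the deterministic bound, run the same algorithm with $S_j=[n]$ at every step. Then every $\eta_j$ is zero, so the output is always $\varepsilon$-stationary. The cost is $O(nJ)=O(n\log(1/\varepsilon))$. ∎
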